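# Dual Discriminators and the Divergences That Satisfy Uhlmann's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uhlmann's theorem states that when one of two quantum states is extended to a larger system, the other can be extended without changing their fidelity. Fang, Fawzi and Fawzi proved the same for a class of measured $f$-divergences and asked whether it holds for other $f$. We settle this question, and state the answer by describing an $f$-divergence through a pair of losses on the positive reals, as generalized dual discriminator GANs do. Some quantum extension of an $f$-divergence satisfies Uhlmann's theorem if and only if one loss can be taken affine and the other operator monotone decreasing. The measured divergence is then the only such extension. We next treat forward and reverse divergences together, beyond $f$-divergences. Only functions of the fidelity satisfy the theorem in both arguments. An additive divergence satisfies the regularized theorem exactly when it is a mixture of forward sandwiched Rényi divergences of orders at least $1/2$. It satisfies the exact theorem only when it is a multiple of the one of order $1/2$ or $\infty$. Finally, we determine which dual discriminator $\alpha$-GAN objectives qualify.

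## I. Introduction

Uhlmann's theorem [1] lifts a bound on the distance between two marginals to a larger system at no cost. It is a main reason why quantum information theory measures errors by the fidelity [2]. Versions for other divergences are useful as well. Metger *et al.* [3] proved a regularized version for sandwiched Rényi divergences of order $\alpha>1$ and used it for entropy accumulation. Mazzola, Sutter and Renner [4] extended it to $\alpha\ge 1/2$.

The most general exact version known to us is due to Fang, Fawzi and Fawzi [5]. It covers measured $f$-divergences under an operator monotonicity condition on the convex conjugate of $f$. They note that the theorem fails for the trace distance and, degenerate cases aside, for the Petz and sandwiched Rényi divergences. They leave open whether other choices of $f$ are possible [5, Remark 4]. Their proof builds on variational formulas for measured divergences [6]–[8]. Later work on these formulas [9]–[11] studies the optimality of projective measurements. To our knowledge, the question of [5] has remained open.

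We state our answer in the notation of the generalized dual discriminator GANs of Chandana, Srivastava, Kurri and Lalitha [12], which extend D2 GANs [13]. In that model, a discriminator outputs an unbounded positive score and is paid through an arbitrary pair of losses. A second discriminator uses the same losses with the two distributions exchanged, so the objective is a forward divergence plus a reverse one. Both features have counterparts here. If Uhlmann's theorem holds, the optimal scores force the entries of the extended state to be divided differences of one loss against the other, and positivity of that state restricts the losses. We then ask when a forward and a reverse divergence can coexist.

We prove four results.

- We characterize the convex functions $f$ for which any quantum extension of the $f$-divergence satisfies Uhlmann's theorem, and show that the extension is unique (Theorem 1). This answers the question of [5].
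- We show that a divergence satisfying the theorem in both arguments is a function of the fidelity (Theorem 2).
- We characterize mixtures of forward sandwiched Rényi divergences by additivity and the regularized theorem (Theorem 3). This is a converse to [3], [4].
- We show that, up to scale, only two additive divergences satisfy the exact theorem (Theorem 4).

Section II fixes notation. Section III treats $f$-divergences and Section IV treats general divergences. Section V gives examples, and Section VI discusses the scope of the results. Full proofs are in the Appendix.

## II. Preliminaries

### A. Generalized Dual Discriminator GANs

For a convex $f:(0,\infty)\to\mathbb R$ and probability vectors $p,q$, let $D_f(p\|q)=\sum_i q_if(p_i/q_i)$. The usual conventions apply: $f(0)=f(0^+)$, $0f(0/0)=0$, and $0f(x/0)=x\lim_{u\to\infty}f(u)/u$ for $x>0$.

Two losses $\ell_1,\ell_2:(0,\infty)\to\mathbb R$ *generate* $f$ if
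$$f(u)=\sup_{t>0}\big(-u\,\ell_1(t)+\ell_2(t)\big),\qquad u>0. \tag{1}$$
Earlier forms of this correspondence appear in [6], [14]. A closed convex function is continuous along segments, so (1) gives
$$y f(x/y)=\sup_{t>0}\big(-x\,\ell_1(t)+y\,\ell_2(t)\big),\qquad x,y\ge0. \tag{2}$$
A maximizer of (2) at $(x,y)=(p_i,q_i)$ is an *optimal score* for outcome $i$.

By [12, Theorem 2], two optimal discriminators with weights $c_1,c_2>0$ together earn $D_h(p\|q)$ up to an additive constant, where
$$h(u)=f(c_1u)+u\,f(c_2/u). \tag{3}$$
The two terms are the forward and the reverse divergence.

### B. Quantum Divergences

All systems are finite dimensional. Probability vectors are identified with diagonal states, and unit vectors with pure states.

A *divergence* $\mathbf D$ assigns a value in $(-\infty,\infty]$ to each pair of states on a common system. We require that it is jointly lower semicontinuous and does not increase under channels (data processing). With $\rho_\eta=(1-\eta)\rho+\eta I/d$, these two conditions give
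$$\mathbf D(\rho_\eta\|\sigma_\eta)\uparrow \mathbf D(\rho\|\sigma)\quad\text{as }\eta\downarrow0. \tag{4}$$

We say that $\mathbf D$ *extends* $D_f$ if they agree on probability vectors. The smallest extension is the measured divergence $D_f^{M}$, the supremum of $D_f$ over the outcome distributions of all measurements. We call $\mathbf D$ *additive* if it is finite on full-rank pairs and
$$\mathbf D(\rho\otimes\rho'\|\sigma\otimes\sigma')=\mathbf D(\rho\|\sigma)+\mathbf D(\rho'\|\sigma').$$

The sandwiched Rényi divergence [15], [16] is
$$\widetilde D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^{\alpha}.$$
It is $+\infty$ if $\alpha>1$ and $\operatorname{supp}\rho\not\subseteq\operatorname{supp}\sigma$. The orders $1$ and $\infty$ are defined by limits. For $\alpha\in[1/2,\infty]$ it is an additive divergence [2], [17], [18]. We write $D_\alpha$ for its classical restriction. Here $\widetilde D_{1/2}=-\log F$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ is the fidelity, and $\widetilde D_\infty(\rho\|\sigma)=\log\inf\{\lambda:\rho\le\lambda\sigma\}$.

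A *pinching* with $v$ blocks is a channel $\mathcal P(X)=\sum_{j=1}^vP_jXP_j$, where the $P_j$ are orthogonal projections summing to $I$. It satisfies $X\le v\,\mathcal P(X)$ for $X\ge0$ [2].

We use two forms of Löwner's theorem [19]. First, a $C^1$ function $\phi$ on $(0,\infty)$ is operator monotone if and only if all its *Löwner matrices* are positive semidefinite. These have entries $(\phi(t_i)-\phi(t_j))/(t_i-t_j)$, read as $\phi'(t_i)$ when $t_i=t_j$. Second, every operator monotone $\phi$ on $(0,\infty)$ has the form
$$\phi(t)=\phi(1)+\int_{[0,\infty]}\frac{(1+s)(t-1)}{t+s}\,d\nu(s) \tag{5}$$
for a finite measure $\nu$. In particular, it is smooth and operator concave.

### C. Uhlmann Properties

A divergence has the *forward Uhlmann property* if, for all states $\rho_{AR}$ and $\sigma_A$,
$$\min_{\sigma_{AR}:\ \operatorname{Tr}_R\sigma_{AR}=\sigma_A}\mathbf D(\rho_{AR}\|\sigma_{AR})=\mathbf D(\rho_A\|\sigma_A). \tag{6}$$
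The minimum exists by lower semicontinuity. In the language of GANs, a generator for part of the data can be completed at no extra cost.

The *reverse Uhlmann property* is (6) for $(\rho,\sigma)\mapsto\mathbf D(\sigma\|\rho)$. The *regularized Uhlmann property* requires
$$\lim_{n\to\infty}\frac1n\ \min_{\sigma_n:\ \operatorname{Tr}_{R^n}\sigma_n=\sigma_A^{\otimes n}}\mathbf D(\rho_{AR}^{\otimes n}\|\sigma_n)=\mathbf D(\rho_A\|\sigma_A). \tag{7}$$

## III. Uhlmann's Theorem for $f$-Divergences

We begin by showing that the Uhlmann property lets us undo a pinching without increasing the divergence.

**Lemma 1.** *Let $\mathcal P$ be a pinching, and let $\rho,\tau$ be states with $\mathcal P(\tau)=\tau$.*

1. *If $\mathbf D$ satisfies (6), there is a state $\sigma$ with $\mathcal P(\sigma)=\tau$ and $\mathbf D(\rho\|\sigma)=\mathbf D(\mathcal P(\rho)\|\tau)$.*
2. *If $\mathbf D$ satisfies (7), there are states $\sigma_n$ with $\mathcal P^{\otimes n}(\sigma_n)=\tau^{\otimes n}$ and $\limsup_n\frac1n\mathbf D(\rho^{\otimes n}\|\sigma_n)\le\mathbf D(\mathcal P(\rho)\|\tau)$.*

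*Proof Sketch.* Implement the pinching by a controlled shift on an ancilla, extend $\tau$, and undo the shift. See Appendix A. ∎

For the pinching onto the diagonal, Lemma 1 produces a pair for which the standard basis is an optimal measurement. The optimal scores then constrain the off-diagonal entries.

**Lemma 2.** *Let $\ell_1,\ell_2$ generate $f$. Let $\rho,\sigma$ have diagonals $p,q$ with $D_f(p\|q)<\infty$, and suppose that no orthonormal basis measurement gives a larger $f$-divergence. If $t_i,t_j$ are optimal scores for outcomes $i\ne j$, then*
$$\big(\ell_1(t_i)-\ell_1(t_j)\big)\rho_{ij}=\big(\ell_2(t_i)-\ell_2(t_j)\big)\sigma_{ij}. \tag{8}$$

*Proof Sketch.* Rotate the two basis vectors while holding their scores fixed. The first variation must vanish. See Appendix B. ∎

**Remark 1.** Equation (8) is a version of Matsumoto's stationarity equation [6, Eq. (24)] that needs no regularity of the losses.

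**Theorem 1.** *For a convex $f:(0,\infty)\to\mathbb R$, the following are equivalent.*

- *(a) $D_f^M$ has the forward Uhlmann property.*
- *(b) Some divergence extending $D_f$ has the forward Uhlmann property.*
- *(c) There are $b\in\mathbb R$ and an operator monotone $\phi:(0,\infty)\to\mathbb R$ such that $\ell_1=-\phi$ and $\ell_2(t)=b-t$ generate $f$, that is,*
$$f(u)=b+\sup_{t>0}\big(u\,\phi(t)-t\big). \tag{9}$$

*When these hold, $D_f^M$ is the only divergence as in (b). For the reverse property, replace $f(u)$ by $uf(1/u)$ in (c).*

*Proof Sketch.* Condition (b) forces $f(0^+)<\infty$, which gives (9) with a concave nondecreasing $\phi$. Apply Lemmas 1 and 2 to a pure $\rho$. The resulting state $\sigma$ contains a positive multiple of any prescribed Löwner matrix of $\phi$, so $\phi$ is operator monotone. The implication (c) ⇒ (a) is due to [5]. Uniqueness follows because the first-order conditions determine the state supplied by Lemma 1. See Appendix C. ∎

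**Remark 2.** For non-affine $f$, condition (c) restates the sufficient condition of [5, Theorem 3], with $\phi$ the inverse of the increasing part of the conjugate $f^*$. Thus no other non-affine $f$ is possible. The condition can be checked directly from $f$. By concave duality, a concave nondecreasing $\phi$ in (9) must be
$$\phi(t)=\inf_{u>0}\frac{f(u)-b+t}{u},\qquad b=f(0^+). \tag{10}$$

## IV. Uhlmann's Theorem for General Divergences

The two discriminators in (3) exchange the roles of the two distributions. The next result determines when Uhlmann's theorem survives this exchange, with no assumption on the form of the divergence.

**Theorem 2.** *A divergence has both the forward and the reverse Uhlmann property if and only if $\mathbf D=g(F)$ for a nonincreasing lower semicontinuous $g:[0,1]\to(-\infty,\infty]$.*

*Proof Sketch.* Within a sublevel set of $\mathbf D$, take a pair of nearly minimal fidelity. Purify the first state using the forward property, and then the second using the reverse property. The fidelity has almost no room to fall, which forces both states to be nearly pure. See Appendix D. ∎

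**Remark 3.** A symmetric divergence with the Uhlmann property is therefore a function of the fidelity. This covers every continuous metric on states that contracts under channels.

Forward and reverse divergences also describe all classical additive divergences. By a theorem of Mu, Pomatto, Strack and Tamuz [20], each has the form
$$\int_{[1/2,\infty]}D_\alpha(p\|q)\,dm_0(\alpha)+\int_{[1/2,\infty]}D_\alpha(q\|p)\,dm_1(\alpha) \tag{11}$$
with finite measures $m_0,m_1$. Such a divergence can have many additive quantum extensions. The regularized Uhlmann property removes the reverse term and selects one extension of the forward term.

**Theorem 3.** *An additive divergence has the regularized Uhlmann property if and only if there is a finite Borel measure $m$ on $[1/2,\infty]$ such that, for all states,*
$$\mathbf D(\rho\|\sigma)=\int_{[1/2,\infty]}\widetilde D_\alpha(\rho\|\sigma)\,dm(\alpha). \tag{12}$$

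*Proof Sketch.* Lemma 1 and the pinching inequality show that pinching $\rho^{\otimes k}$ by the eigenspaces of $\sigma^{\otimes k}$ changes $\mathbf D$ by $O(\log k)$. The reverse term of (11) thereby becomes a mixture of sandwiched quantities of orders at most $1/2$. A qubit example shows that any weight below $1/2$ violates data processing, however large the forward term is. Conversely, we construct one extension that works for all orders at once. See Appendix E. ∎

**Remark 4.** For a point mass $m$, the "if" direction recovers the regularized theorems of [3], [4]. The proof of the converse also shows that $\widetilde D_\alpha$ is the only additive extension of $D_\alpha$ satisfying (7) when $\alpha\ge1/2$, and that there is none when $0<\alpha<1/2$.

**Theorem 4.** *An additive divergence has the forward Uhlmann property if and only if it equals $c\,\widetilde D_{1/2}$ or $c\,\widetilde D_\infty$ for some $c\ge0$.*

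*Proof Sketch.* Apply Lemma 1 to a pure qubit state. If the measure in (12) charges finite orders, a swap test on two copies forces the second state to be pure too. This leaves only the order $1/2$. See Appendix F. ∎

## V. Examples

By (5), an operator monotone $\phi$ satisfies $\phi(t)\ge-K/t$ on $(0,1]$ for some $K$. Taking $t=\sqrt u$ in (9) gives a quick necessary condition for the forward property:
$$f(0^+)<\infty\quad\text{and}\quad f(0^+)-f(u)\le(K+1)\sqrt u\quad(0<u\le1). \tag{13}$$

### A. Dual Discriminator $\alpha$-GANs

Take $\ell_i(t)=\frac{\alpha_i}{\alpha_i-1}(1-t^{1-1/\alpha_i})$ with $0<\alpha_1<\alpha_2$, as in [12]. The optimal score is $t=u^k$ with $k=\alpha_1\alpha_2/(\alpha_2-\alpha_1)$. Hence
$$f''(u)=k\,u^{\gamma-2},\qquad \gamma=\frac{\alpha_1(\alpha_2-1)}{\alpha_2-\alpha_1}.$$
If $\gamma<1/2$, then (13) fails. If $\gamma\ge1/2$, the function (10) has $\phi'(t)\propto t^{-1/\gamma}$ and is operator monotone. So the value of the first discriminator has an extension with the forward property exactly when $1/\alpha_1+1/\alpha_2\le2$.

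For the full objective (3),
$$h''(u)=k\big(c_1^\gamma u^{\gamma-2}+c_2^\gamma u^{-\gamma-1}\big).$$
Now (13) fails unless $\gamma=1/2$, in which case $D_h$ is an affine function of the squared Hellinger distance. For all weights $c_1,c_2>0$, the objective therefore has an extension with the forward property exactly when
$$1/\alpha_1+1/\alpha_2=2.$$
The original D2 GAN has $\gamma=1$ and fails, whether its discriminators share a measurement or choose separate ones.

### B. Vanilla GANs

Up to an affine change of scale, the Jensen–Shannon divergence has $f(u)=\sup_{0<y<1}(u\log y+\log(1-y))$. This gives $\phi(t)=\log(1-e^{-t})$.

The Löwner matrix at the points $\log2$ and $T$ has diagonal entries $1$ and $1/(e^T-1)$. Its off-diagonal entry is asymptotic to $(\log 2)/T$, so its determinant is negative for large $T$. No extension of the Jensen–Shannon divergence therefore satisfies Uhlmann's theorem, although projective measurements attain its measured version [9].

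## VI. Discussion

Theorems 1–4 are complete within their respective classes, in finite dimension. Lower semicontinuity is part of our definition, and it excludes the Rényi divergence of order zero. We do not list all divergences with only the forward property. That class is larger, since it is closed under finite minima and under continuous increasing changes of scale. Under a mild convexity assumption, however, each member is determined by its classical restriction.

**Proposition 1.** *Suppose that $\mathbf D$ has the forward Uhlmann property and is quasi-convex in its second argument. Then $\mathbf D(\rho\|\sigma)$ is the supremum of $\mathbf D(p\|q)$ over the outcome distributions $p,q$ of orthonormal basis measurements.*

Appendix G contains the proof. Among quasi-convex divergences, then, an exact Uhlmann theorem is possible only for measured ones.

## Appendix

Throughout, $\psi_p$ is the pure state with amplitudes $\sqrt{p_i}$. Its diagonal is $p$.

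### A. Proof of Lemma 1

Let $S$ be the cyclic shift on $R=\mathbb C^v$, and put $U=\sum_jP_j\otimes S^j$. The state $\zeta=U(\rho\otimes|0\rangle\langle0|)U^*$ has marginal $\mathcal P(\rho)$.

The channel $\mathcal R(\omega)=\operatorname{Tr}_R(U^*\omega U)$ satisfies $\mathcal R(\zeta)=\rho$. Moreover,
$$P_j\mathcal R(\omega)P_j=\operatorname{Tr}_R\big[(P_j\otimes S^{-j})\,\omega\,(P_j\otimes S^{j})\big]=P_j(\operatorname{Tr}_R\omega)P_j,$$
so $\mathcal P\circ\mathcal R=\mathcal P\circ\operatorname{Tr}_R$.

By (6), $\tau$ has an extension $\omega$ with $\mathbf D(\zeta\|\omega)=\mathbf D(\mathcal P(\rho)\|\tau)$. Set $\sigma=\mathcal R(\omega)$. Then $\mathcal P(\sigma)=\tau$, and data processing under $\mathcal R$ and $\mathcal P$ gives the equality in part 1. For part 2, apply $\mathcal R^{\otimes n}$ to the minimizers in (7). ∎

### B. Proof of Lemma 2

For $|z|=1$, replace $e_i,e_j$ by $\cos\theta\,e_i+z\sin\theta\,e_j$ and $-\bar z\sin\theta\,e_i+\cos\theta\,e_j$. Under $\rho$, the probability of outcome $i$ changes by $2\theta\operatorname{Re}(z\rho_{ij})+O(\theta^2)$, and that of $j$ by the opposite amount. The same holds for $\sigma$. Other outcomes are unaffected.

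Bound the two affected terms from below by using the scores $t_i,t_j$ in (2). The new $f$-divergence is at least
$$D_f(p\|q)+2\theta\operatorname{Re}\Big(z\big[(\ell_2(t_i)-\ell_2(t_j))\sigma_{ij}-(\ell_1(t_i)-\ell_1(t_j))\rho_{ij}\big]\Big)+O(\theta^2).$$
It is also at most $D_f(p\|q)$ for all $\theta$ and $z$. Hence the bracket vanishes. ∎

### C. Proof of Theorem 1

The implication (a) ⇒ (b) is immediate.

**(b) ⇒ (c).** Let $\mathbf D$ be as in (b).

*Step 1: $f(0^+)$ is finite.* Take $p\ne q$ with full support. Lemma 1 gives $\sigma$ with diagonal $q$ and $\mathbf D(\psi_p\|\sigma)=D_f(p\|q)<\infty$. Since $\sigma\ne\psi_p$, we have $r=\langle\psi_p|\sigma|\psi_p\rangle<1$. Measuring $\{\psi_p,I-\psi_p\}$ gives $D_f((1,0)\|(r,1-r))<\infty$. This sum contains the term $(1-r)f(0^+)$, so $f(0^+)<\infty$. Subtracting a constant, assume $f(0^+)=0$.

*Step 2: the losses.* Define $\phi(t)=\inf_{u>0}(f(u)+t)/u$ for $t>0$. The quotient is positive for small $u$. It is bounded below elsewhere because $f$ has an affine minorant. Thus $\phi$ is finite, concave and nondecreasing, and $f(u)\ge u\phi(t)-t$.

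Let $w\mapsto aw-t_0$ be a supporting line of $f$ at $u$. Letting $w\downarrow0$ gives $t_0\ge0$. For $t>t_0$ we have $\phi(t)\ge a$, and therefore $\sup_t(u\phi(t)-t)\ge ua-t_0=f(u)$. So (9) holds with $b=0$.

*Step 3: Löwner matrices.* Fix distinct $t_1,\dots,t_n>0$ and any supergradients $s_i\ge0$ of $\phi$ at $t_i$. On the outcomes $0,1,\dots,n$, put
$$p=(1-n\epsilon,\epsilon,\dots,\epsilon),\qquad q=\Big(1-\epsilon\sum_is_i,\ \epsilon s_1,\dots,\epsilon s_n\Big),$$
with $\epsilon>0$ small enough that $p_0,q_0>0$. Each $t_i$ maximizes $\epsilon(\phi(t)-s_it)$, so it is an optimal score for outcome $i$. In particular, $D_f(p\|q)<\infty$.

Lemma 1 gives $\sigma$ with diagonal $q$ and $\mathbf D(\psi_p\|\sigma)=D_f(p\|q)$. By data processing, no measurement gives a larger $f$-divergence. Lemma 2 now yields, for distinct $i,j\ge1$,
$$\sigma_{ii}=\epsilon s_i,\qquad \sigma_{ij}=\epsilon\,\frac{\phi(t_i)-\phi(t_j)}{t_i-t_j}. \tag{14}$$
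This matrix is positive semidefinite, since it is a principal submatrix of a state.

*Step 4: regularity.* Take $n=2$, $t_1=t$, $s_1=\phi'_+(t)$, and let $t_2\uparrow t$. The determinant condition for (14) becomes $\phi'_-(t)^2\le\phi'_+(t)\phi'_-(t)$. Since $0\le\phi'_+(t)\le\phi'_-(t)$, the one-sided derivatives agree.

A differentiable concave function is $C^1$. By (14), all Löwner matrices of $\phi$ are positive semidefinite, so $\phi$ is operator monotone.

**(c) ⇒ (a).** For completeness, we recall the argument of [5] in our notation. Assume $b=0$. For a measurement $\{M_x\}$ and scores $t_x>0$, put $B=\sum_xt_xM_x$. The operator Jensen inequality gives $\sum_x\phi(t_x)M_x\le\phi(B)$, with equality for the spectral measurement of $B$. By (2),
$$D_f^M(\rho\|\sigma)=\sup_{B>0}\big(\operatorname{Tr}\rho\,\phi(B)-\operatorname{Tr}\sigma B\big). \tag{15}$$
The objective is concave in $B$ and linear in $\sigma$. Sion's minimax theorem and semidefinite programming duality give
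$$\min_{\sigma_{AR}}D_f^M(\rho_{AR}\|\sigma_{AR})=\sup_{0<B\le\Lambda_A\otimes I}\big(\operatorname{Tr}\rho_{AR}\,\phi(B)-\operatorname{Tr}\sigma_A\Lambda_A\big).$$
Since $\phi(B)\le\phi(\Lambda_A)\otimes I$, this is at most $D_f^M(\rho_A\|\sigma_A)$. Data processing gives the opposite inequality.

**Uniqueness.** Let $\mathbf D$ be as in (b), with $b=0$ in (9). We know that $\mathbf D\ge D_f^M$. By (4), it suffices to prove the opposite inequality for full-rank $\rho,\sigma$.

Put $J=(0,\infty)$ if $\phi'(0^+)=\infty$, and $J=[0,\infty)$ otherwise. Then $\phi$ extends to a $C^1$ function on $J$, and (2) and (15) are unchanged if scores range over $J$. Also $\phi'(\infty)=0$, because $f$ is finite. So (2) has a maximizer in $J$ whenever $x,y>0$.

By (15) and compactness, some orthonormal basis attains $D_f^M(\rho\|\sigma)$. Work in that basis. Let $B=\operatorname{diag}(t_i)$ collect the optimal scores, and let $L$ be the Löwner matrix of $\phi$ at these points.

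For $\omega\ge0$, define $V_\omega(X)=\operatorname{Tr}\rho\,\phi(X)-\operatorname{Tr}\omega X$ on Hermitian matrices with spectrum in $J$. Its gradient at $B$ is $\omega_0-\omega$, where $\omega_0=L\circ\rho\ge0$ is the entrywise product. Perturbing $B$ by positive matrices shows that
$$B\text{ maximizes }V_\omega\ \Longrightarrow\ \omega\ge\omega_0. \tag{16}$$
In particular, $Z=\sigma-\omega_0\ge0$. Rescaling $B$ shows that $\operatorname{Tr}ZB=0$.

Add one dimension, and let $\hat p,\hat q$ be the diagonals of the states $\rho\oplus0$ and $\omega_0\oplus\operatorname{Tr}Z$. Since $(\omega_0)_{ii}=\phi'(t_i)\rho_{ii}$, the scores $t_i$ remain optimal. The last outcome contributes zero. Hence
$$D_f(\hat p\|\hat q)=V_{\omega_0}(B)=V_\sigma(B)=D_f^M(\rho\|\sigma).$$

Apply Lemma 1 to $\rho\oplus0$ and $\hat q$, and then pinch off the last coordinate. This gives $\omega\ge0$, with the same diagonal as $\omega_0$, such that
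$$\mathbf D(\rho\oplus0\,\|\,\omega\oplus\operatorname{Tr}Z)\le D_f(\hat p\|\hat q)=V_\omega(B). \tag{17}$$
For every admissible $X$, measuring the eigenbasis of $X$ together with the last coordinate shows that the left side is at least $V_\omega(X)$. So $B$ maximizes $V_\omega$, and (16) gives $\omega\ge\omega_0$. The traces are equal, so $\omega=\omega_0$.

Finally, the channel that replaces the last basis state by $Z/\operatorname{Tr}Z$ (by any state if $Z=0$) maps the pair in (17) to $(\rho,\sigma)$. Thus $\mathbf D(\rho\|\sigma)\le D_f^M(\rho\|\sigma)$.

The statement about the reverse property follows because $D_f(q\|p)$ is the divergence of $p$ from $q$ associated with $uf(1/u)$. ∎

### D. Proof of Theorem 2

Sufficiency is Uhlmann's theorem [1], [2]. For necessity, let $g(x)$ be the value of $\mathbf D$ on the pure qubit pair $|0\rangle$ and $\sqrt x|0\rangle+\sqrt{1-x}|1\rangle$. Then $g$ is lower semicontinuous.

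We use the standard fact that a channel maps this pair to any $(\rho,\sigma)$ with $F(\rho,\sigma)\ge x$. To see it, take purifications with inner product $\sqrt{F(\rho,\sigma)}$ and tensor them with pure qubit states that lower the inner product to $\sqrt x$. The resulting pair is an isometric image of the qubit pair, and a partial trace recovers $(\rho,\sigma)$. Consequently $g$ is nonincreasing and $\mathbf D\le g(F)$.

Let $c$ be a finite value of $\mathbf D$, and put
$$x=\inf\{F(\rho,\sigma):\mathbf D(\rho\|\sigma)\le c\},$$
where the infimum ranges over all systems. It suffices to show $g(x)\le c$, since every pair with $\mathbf D=c$ then satisfies $g(F)\le g(x)\le c$.

Choose a pair with $\mathbf D(\rho\|\sigma)\le c$ and $F(\rho,\sigma)\le x+\epsilon$. Let $\psi$ purify $\rho$, on a space of dimension at least two. The forward property gives an extension $\omega$ of $\sigma$ with $\mathbf D(\psi\|\omega)\le c$. By monotonicity of the fidelity, $\langle\psi|\omega|\psi\rangle\le x+\epsilon$.

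If $x=0$, measure $\{\psi,I-\psi\}$ and let $\epsilon\to0$. The outcome distributions tend to $(1,0)$ and $(0,1)$, so $g(0)\le c$.

Suppose $x>0$, and let $\chi$ purify $\omega$. Every extension of $\psi$ is a product state. The reverse property therefore gives a state $\tau$ with $\mathbf D(\psi\otimes\tau\|\chi)\le c$. Put $w=(\langle\psi|\otimes I)\chi$. By the definition of $x$,
$$x\le F(\psi\otimes\tau,\chi)=\langle w|\tau|w\rangle\le\|w\|^2=\langle\psi|\omega|\psi\rangle\le x+\epsilon.$$

Let $e_0=\psi\otimes w/\|w\|$, and write $\chi=\|w\|e_0+\sqrt{1-\|w\|^2}\,e_1$ with a unit vector $e_1\perp e_0$. Apply the channel that identifies $\operatorname{span}(e_0,e_1)$ with a qubit and replaces its orthogonal complement by $|0\rangle$.

The image of $\psi\otimes\tau$ has weight at least $x/(x+\epsilon)$ on $|0\rangle$. The image of $\chi$ is $\|w\||0\rangle+\sqrt{1-\|w\|^2}|1\rangle$. As $\epsilon\to0$, these images converge to the pair defining $g(x)$. Lower semicontinuity gives $g(x)\le c$. ∎

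### E. Proof of Theorem 3

**A pinching estimate.** We use the following standard type of bound (see [21]). If $\mathcal P$ has $v$ blocks and $\mathcal P(\sigma)=\sigma$, then for all $\alpha\in(0,\infty]$,
$$\widetilde D_\alpha(\mathcal P(\rho)\|\sigma)\le\widetilde D_\alpha(\rho\|\sigma)\le\widetilde D_\alpha(\mathcal P(\rho)\|\sigma)+\log v. \tag{18}$$

To prove it, note that the support condition holds for $\rho$ exactly when it holds for $\mathcal P(\rho)$. Put $X=\sigma^{(1-\alpha)/2\alpha}\rho\,\sigma^{(1-\alpha)/2\alpha}$. Replacing $\rho$ by $\mathcal P(\rho)$ replaces $X$ by $\mathcal P(X)$, which is an average of unitary conjugates of $X$. Also $X=\sum_jX^{1/2}P_jX^{1/2}$, and the $j$th summand has the same spectrum as $P_jXP_j$.

For $\alpha>1$, convexity of $Y\mapsto\operatorname{Tr}Y^\alpha$ therefore gives
$$\operatorname{Tr}\mathcal P(X)^\alpha\le\operatorname{Tr}X^\alpha\le v^{\alpha-1}\operatorname{Tr}\mathcal P(X)^\alpha.$$
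For $\alpha<1$, concavity reverses both inequalities. The orders $1$ and $\infty$ follow by limits.

**Sufficiency.** The mixture (12) is an additive divergence, with lower semicontinuity given by Fatou's lemma. As in [3], we construct the extension by pinching.

Let $d=\dim A$, and pinch $\rho_A^{\otimes n}$ by the eigenspaces of $\sigma_A^{\otimes n}$. Let $P_1,\dots,P_v$ be the joint spectral projections of the result and $\sigma_A^{\otimes n}$. They are linearly independent and commute with all permutations of the copies, so
$$v\le\binom{n+d^2-1}{n}\le(n+1)^{d^2-1}.$$
Both $P_j\rho_A^{\otimes n}P_j$ and $P_j\sigma_A^{\otimes n}$ are multiples of $P_j$.

Put $p_j=\operatorname{Tr}P_j\rho_A^{\otimes n}$ and $q_j=\operatorname{Tr}P_j\sigma_A^{\otimes n}$. If $p_j>0$, let $\tau_j=(P_j\otimes I)\rho_{AR}^{\otimes n}(P_j\otimes I)/p_j$, which has marginal $P_j/\operatorname{Tr}P_j$. If $p_j=0$, let $\tau_j$ be any state with that marginal.

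Then $\sigma_n=\sum_jq_j\tau_j$ extends $\sigma_A^{\otimes n}$ and is fixed by the pinching with blocks $P_j\otimes I$. By (18) and data processing, for all $\alpha\ge1/2$ simultaneously,
$$\widetilde D_\alpha(\rho_{AR}^{\otimes n}\|\sigma_n)\le D_\alpha(p\|q)+\log v\le n\widetilde D_\alpha(\rho_A\|\sigma_A)+(d^2-1)\log(n+1).$$
Integrating against $m$ proves "≤" in (7). Data processing and additivity give "≥".

**Necessity.** Let $\mathbf D$ be additive and satisfy (7). It vanishes on the one-dimensional system by additivity. Hence $\mathbf D\ge0$ and $\mathbf D(\rho\|\rho)=0$.

*Step 1: a triangle inequality.* Put $\kappa(r)=\mathbf D((1,0)\|(r,1-r))$. Data processing shows that $\kappa$ is nonincreasing. In a product of two such pairs, the three outcomes impossible under the first distribution can be merged reversibly. Thus $\kappa(rs)=\kappa(r)+\kappa(s)$.

Take $p\ne q$ with full support. For large $n$, Lemma 1 gives $\sigma_n$ with diagonal $q^{\otimes n}$ and $\mathbf D(\psi_p^{\otimes n}\|\sigma_n)<\infty$. Testing for $\psi_p^{\otimes n}$ shows that $\kappa(r)<\infty$ for some $r<1$. It follows that $\kappa(r)=-C\log r$ on $(0,1]$ for a finite $C\ge0$.

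Suppose that states satisfy $\sigma'\le\lambda\sigma$. Write $\sigma=\lambda^{-1}\sigma'+(1-\lambda^{-1})\omega$ with a state $\omega$. Consider the pair $\rho\otimes(1,0)$ and $\sigma'\otimes(\lambda^{-1},1-\lambda^{-1})$. Reading the flag, and preparing $\omega$ on its second value, maps this pair to $(\rho,\sigma)$. Hence
$$\mathbf D(\rho\|\sigma)\le\mathbf D(\rho\|\sigma')+C\log\lambda. \tag{19}$$
This inequality is due to Gour and Tomamichel [22].

*Step 2: the classical restriction.* Call a pair of probability measures *bounded* if its likelihood ratio is bounded away from $0$ and $\infty$. Theorem 2 of [20] concerns a $[0,\infty]$-valued functional on pairs of probability measures on Polish spaces. If it vanishes on equal pairs, is additive, satisfies data processing and is finite on bounded pairs, then it has the form (11) on bounded pairs.

To apply it, we extend $\mathbf D$ beyond finite alphabets. Give unbounded pairs the value $\infty$. Give a bounded pair $E$ the supremum $\overline{\mathbf D}(E)$ of $\mathbf D$ over its finite quantizations. Data processing is clear.

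Let $G_\epsilon$ be the binary pair with likelihood ratios $e^{\pm\epsilon}$. Every pair with likelihood ratio in $[e^{-\epsilon},e^{\epsilon}]$ is a stochastic image of $G_\epsilon$ [23]. In particular, $n\mathbf D(G_{1/n})\le\mathbf D(G_1)<\infty$.

Let $E_n$ quantize the log-likelihood ratio of $E$ into intervals of length $1/n$. Conditioning on the interval shows that $E$ is a stochastic image of $E_n\otimes G_{1/n}$. Therefore
$$\mathbf D(E_n)\le\overline{\mathbf D}(E)\le\mathbf D(E_n)+\mathbf D(G_1)/n.$$
The same argument compares $E\otimes E'$ with $E_n\otimes E'_n$, with twice the error. So $\overline{\mathbf D}$ is finite and additive on bounded pairs. A product with an unbounded factor is unbounded, so additivity holds in general.

Thus (11) holds for probability vectors with full support. By (4) and monotone convergence, it holds for all probability vectors.

Since $\kappa(1/2)<\infty$, we have $m_1([1,\infty])=0$. For $\alpha<1$, use $D_\alpha(q\|p)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(p\|q)$ to rewrite (11) as
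$$\mathbf D(p\|q)=\int_{(0,\infty]}D_\alpha(p\|q)\,dm(\alpha). \tag{20}$$
Every $D_\alpha((1,0)\|(r,1-r))$ equals $-\log r$, so $m$ has total mass $C$.

*Step 3: the quantum values.* Let $\sigma$ have full rank on a system of dimension $d$. Let $\mathcal P_k$ pinch by the eigenspaces of $\sigma^{\otimes k}$, so it has $v_k\le(k+1)^d$ blocks. Put $a_k=\mathbf D(\mathcal P_k(\rho^{\otimes k})\|\sigma^{\otimes k})$. This pair commutes, so (20) applies and $a_k$ is finite.

Lemma 1 gives states $\sigma_n$ with
$$\mathcal P_k^{\otimes n}(\sigma_n)=\sigma^{\otimes kn},\qquad \mathbf D(\rho^{\otimes kn}\|\sigma_n)\le na_k+o(n).$$
The pinching inequality gives $\sigma_n\le v_k^n\sigma^{\otimes kn}$. Apply (19), divide by $n$, and let $n\to\infty$. Together with data processing, this yields
$$a_k\le k\,\mathbf D(\rho\|\sigma)\le a_k+C\log v_k.$$
By (18) and (20), the number $k\int\widetilde D_\alpha(\rho\|\sigma)\,dm$ lies in the same interval. Dividing by $k$ and letting $k\to\infty$ gives
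$$\mathbf D(\rho\|\sigma)=\int_{(0,\infty]}\widetilde D_\alpha(\rho\|\sigma)\,dm(\alpha). \tag{21}$$

*Step 4: no orders below $1/2$.* For $T>1$, take $\sigma=\operatorname{diag}(1,T)/(1+T)$ and $\psi=\psi_{(1-1/T,\,1/T)}$. With $s=1/\alpha-1$,
$$\widetilde D_\alpha(\psi\|\sigma)=\log(1+T)-\log M_s,$$
where $M_s$ is the power mean of order $s$ of the numbers $1,T$ with weights $1-1/T,\,1/T$. We have $M_s\ge1$ for every $s$, and $M_1\le2$. For $s>1$, we have $M_s\ge T^{1-1/s}$.

Testing for $\psi$ gives
$$\mathbf D(\psi\|\sigma)\ge\kappa(\langle\psi|\sigma|\psi\rangle)=C\log(1+T)-C\log M_1.$$
Combining this with (21), we obtain
$$(\log T)\int_{(0,1/2)}\frac{1-2\alpha}{1-\alpha}\,dm(\alpha)\le\int\log M_s\,dm\le C\log2.$$
Letting $T\to\infty$ shows that $m((0,1/2))=0$. Finally, (4) and monotone convergence extend (21) to all pairs of states. ∎

### F. Proof of Theorem 4

For $\widetilde D_{1/2}$, the property is Uhlmann's theorem. For $\widetilde D_\infty$ it is also known [3]. If $\rho_A\le\lambda\sigma_A$, take $\sigma_{AR}=\lambda^{-1}\rho_{AR}+(\sigma_A-\lambda^{-1}\rho_A)\otimes\omega_R$ for any state $\omega_R$.

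Conversely, (6) and additivity imply (7), so $\mathbf D$ has the form (12). If $m$ is concentrated at $\infty$, we are done. Assume that $m([1/2,\infty))>0$.

Take binary $p\ne q$ with full support. Lemma 1 gives $\sigma$ with diagonal $q$ and $\mathbf D(\psi_p\|\sigma)=\mathbf D(p\|q)<\infty$. Data processing holds at each order, so
$$\widetilde D_\alpha(\psi_p\|\sigma)=D_\alpha(p\|q)\quad\text{for }m\text{-almost every }\alpha. \tag{22}$$
In particular, (22) holds at some finite order $\beta$.

Measure two copies in the basis $|11\rangle,\ |22\rangle,\ (|12\rangle\pm|21\rangle)/\sqrt2$. With $\delta=\det\sigma$, the outcome distributions are
$$(p_1^2,\ p_2^2,\ 2p_1p_2,\ 0)\qquad\text{and}\qquad(q_1^2,\ q_2^2,\ 2q_1q_2-\delta,\ \delta).$$
Their Rényi divergence of order $\beta$ equals $2D_\beta(p\|q)$ at $\delta=0$ and is strictly increasing in $\delta$. By data processing, it is at most $2\widetilde D_\beta(\psi_p\|\sigma)=2D_\beta(p\|q)$. Hence $\delta=0$, and $\sigma$ is pure.

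Since $\sigma\ne\psi_p$, the left side of (22) is infinite for $\alpha\ge1$. For $1/2<\alpha<1$,
$$\widetilde D_\alpha(\psi_p\|\sigma)=\frac{\alpha}{1-\alpha}\widetilde D_{1/2}(\psi_p\|\sigma)\ge\frac{\alpha}{1-\alpha}D_{1/2}(q\|p)>\frac{\alpha}{1-\alpha}D_{1-\alpha}(q\|p)=D_\alpha(p\|q).$$
The strict inequality holds because the likelihood ratio is not constant. So (22) fails at every $\alpha>1/2$, and $m$ is concentrated at $1/2$. ∎

### G. Proof of Proposition 1

Let $c$ be the supremum in the statement. Data processing gives $c\le\mathbf D(\rho\|\sigma)$, so we may assume $c<\infty$. The set $K=\{\sigma':\mathbf D(\rho\|\sigma')\le c\}$ is compact and convex.

Let $B$ be any Hermitian matrix, and let $\mathcal P$ pinch onto the diagonal in an eigenbasis of $B$. Lemma 1, applied with $\tau=\mathcal P(\sigma)$, gives $\sigma'\in K$ with $\mathcal P(\sigma')=\mathcal P(\sigma)$. Then $\operatorname{Tr}\sigma'B=\operatorname{Tr}\sigma B$. No hyperplane therefore strictly separates $\sigma$ from $K$, and so $\sigma\in K$. ∎
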